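# The Exact Dimension of Random Attractors at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

With a large learning rate, stochastic gradient descent need not converge to a point. It settles on a random pullback attractor, whose dimension enters worst-case generalization bounds. Existing estimates of this dimension, including the recent sharpness dimension, are upper bounds built from the most unstable point of the attractor. We determine the dimension itself. Average the expansion of $s$-dimensional volume over a uniformly random initialization, and let $P(s)$ be the exponential growth rate of this average. We prove that, after an arbitrarily small random perturbation of the gradients and Hessians, the Hausdorff and box dimensions of the attractor both equal the largest $s$ with $P(s)\ge0$. The only possible exception occurs when $P$ vanishes on an interval ending at that value, and then both dimensions lie in the interval. No invertibility, hyperbolicity or bounded distortion is assumed. Without the perturbation, a variant of the formula remains an upper bound and never exceeds the sharpness dimension.

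## 1 Introduction

Neural networks are often trained at the *edge of stability* (EoS), where the largest Hessian eigenvalue reaches or exceeds $2/\eta$ for the learning rate $\eta$ (Cohen et al., 2021). In this regime the long-run outcome of training is a set. Tuci et al. (2026) modeled it as the pullback attractor $\mathcal A(\omega)$ of a random dynamical system (RDS). They bounded its box dimension by a function of the Hessian spectrum, the *sharpness dimension* (SD), and deduced a generalization bound over the whole attractor.

At every step, SD uses the point of the attractor that expands most under the minibatch just drawn. The Kaplan–Yorke dimension goes to the other extreme and follows one typical run. Neither gives the dimension of the attractor. For a simple strongly convex loss on $\mathbb R^d$ they equal $d$ and $0$, while the attractor has dimension $1$ (Example 5.1). This leads to the following question:

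*Which function of the Hessians gives the actual dimension of the random attractor?*

The answer is an average over initializations. Start many runs in a trapping ball $K$ and feed all of them the same minibatches. Let $H_j(w)$ be the minibatch Hessian at step $j$ of the run started at $w$. Let $V_s$ denote the largest expansion factor of $s$-dimensional volume. For non-degenerate noise, the dimension is the last point at which

$$
P(s)=\lim_{t\to\infty}\frac1t\ln\int_K V_s\big((I-\eta H_{t-1}(w))\cdots(I-\eta H_0(w))\big)\,dw
$$

is non-negative, apart from one borderline case.

**Contributions.**

- **Ensemble Dimension.** We define a complexity measure in which the distribution of initial points is chosen *before* the minibatches are seen.
- **Sharper Upper Bound.** It bounds the box dimension of the attractor of ordinary SGD and is at most SD (Theorem 4.3).
- **Exact Formula.** Under arbitrarily small non-degenerate noise we prove a matching lower bound on the Hausdorff dimension (Theorem 4.6). This is the main result.
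- **Fractality Criterion.** The formula yields a test, in terms of volume growth, that certifies a non-integer dimension (Corollary 4.7).

## 2 Related Work

**Generalization bounds.** Şimşekli et al. (2020) related generalization to the dimension of the training trajectory, and Camuto et al. (2021) to that of the invariant measure of contractive SGD. Dupuis et al. (2024) and Tuci et al. (2025) treat general data-dependent sets through their box dimension. Tuci et al. (2026) apply these results to the pullback attractor. Chaotic gradient descent has also been analyzed in specific models (Liang and Montúfar, 2025; Hofmann, 2026).

**Dimension of attractors.** The standard upper bound is due to Douady and Oesterlé (1980), with box-dimension versions by Hunt (1996) and Chepyzhov and Ilyin (2004). Crauel and Flandoli (1998), Debussche (1998) and Langa and Robinson (2006) extended it to random attractors. These bounds all take a supremum of volume expansion over the attractor, and they can be far from equality even under non-degenerate noise.

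**Exact formulas.** The closest earlier theorem is that of Ledrappier and Young (1988). For sufficiently random diffeomorphisms, they proved that the *sample measures* of a stationary law have the Kaplan–Yorke dimension. Our noise assumption is in the spirit of theirs. A worst-case bound concerns the whole attractor, however, and this set can have a larger dimension. Pressure formulas for random sets are known in conformal expanding settings (Kifer, 1996). Formulas based on averaged finite-time expansion were proposed in physics by Ott et al. (1989), and for snapshot attractors by Romeiras et al. (1990). As far as we know, no such formula has been proved for the pullback attractor of a general smooth RDS.

We borrow several tools. Energy estimates through the singular value function come from Falconer (1988), and Jordan et al. (2007) used them with random perturbations. Definition 4.1 is modeled on log-optimal investment (Kelly, 1956; Algoet and Cover, 1988). Integrated volume growth also appears in the entropy formula of Kozlovski (1998). Our treatment of integer dimensions uses the hyperbolic times of Pliss (1972) and the Lyapunov–Perron method.

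## 3 Preliminaries

**Random dynamical systems.** Let $\omega=(f_t)_{t\in\mathbb Z}$ be independent, identically distributed random maps of $\mathbb R^d$, and let $\theta$ be the left shift. Write
$$\phi_t=\phi(t,\omega,\cdot)=f_{t-1}\circ\dots\circ f_0 .$$

**Assumption 3.1 (Trapping Ball).** There are closed balls $K\subset\operatorname{int}K^+$ of positive radius and a constant $M\ge1$ such that every $f_t$ maps $K^+$ into $K$, is $C^2$ on $K^+$, and has first and second derivatives bounded by $M$ there.

For SGD on a fixed dataset, with independent minibatches $B_t$ and weight decay $\gamma$,
$$f_t(w)=(1-\eta\gamma)w-\frac{\eta}{|B_t|}\sum_{i\in B_t}\nabla\ell(w,z_i).$$
If $\ell$ is Lipschitz and $C^3$ in $w$ and $0<\eta\gamma<2$, then Assumption 3.1 holds for large balls. No relation between $\eta$ and the sharpness is required.

**Random attractors.** The compact connected sets $K_t(\omega)=\phi(t,\theta^{-t}\omega,K^+)$ decrease to
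$$\mathcal A(\omega)=\bigcap_{t\ge0}K_t(\omega)\subset K .$$
This set depends only on $(f_t)_{t<0}$ and satisfies $\phi_t(\mathcal A(\omega))=\mathcal A(\theta^t\omega)$. It is the pullback attractor whenever $K$ absorbs bounded sets, as it does for SGD above. We write $\dim_{\mathrm H}$ and $\overline{\dim}_{\mathrm B}$ for the Hausdorff and upper box dimensions.

**Sharpness dimension.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of a matrix $X$. Put $V_0=1$ and, for $k\in\{0,\dots,d-1\}$,
$$V_s(X)=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{\,s-k},\qquad k<s\le k+1 .$$
Tuci et al. (2026) define the RDS sharpness $\lambda_i=\mathbb E\sup_{w\in\mathcal A(\omega)}\ln\sigma_i(Df_0(w))$. Let $\Lambda(s)$ interpolate linearly between the partial sums $\Lambda(k)=\lambda_1+\dots+\lambda_k$. Their sharpness dimension is
$$\dim_{\mathrm S}\mathcal A=\sup\{s\in[0,d]:\Lambda(s)\ge0\}.$$

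## 4 Theoretical Results

**Ensemble sharpness.** The attractor is determined before the next minibatch is drawn. A covering of it is therefore fixed without knowing where that minibatch will expand most. The following definition respects this order.

**Definition 4.1 (Ensemble Sharpness).** For $s\in[0,d]$, let
$$
P(s)=\lim_{t\to\infty}\frac1t\,\sup_\nu\ \mathbb E\ln\int V_s(D\phi_t(w))\,\nu(dw)\ \in[-\infty,\infty),
$$
where $\nu$ ranges over deterministic probability measures on $K$.

**Definition 4.2 (Ensemble Dimension).** The ensemble dimension is
$$\dim_{\mathrm E}\mathcal A=\sup\{s\in[0,d]:P(s)\ge0\}.$$

The limit exists, $P(0)=0$, and $P$ is convex between consecutive integers (Lemma B.1).

**Theorem 4.3 (Upper Bound).** *Under Assumption 3.1, almost surely*
$$\overline{\dim}_{\mathrm B}\mathcal A(\omega)\le\dim_{\mathrm E}\mathcal A\le\dim_{\mathrm S}\mathcal A .$$

The non-singularity and bounded distortion hypotheses of Tuci et al. (2026) are not needed.

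**Exact dimension.** The first inequality can be strict, because different sheets of the attractor may coincide (Example 5.2). Noise that moves two points separately prevents this.

**Assumption 4.4 (Non-Degenerate Noise).** There is $\kappa<\infty$ such that, for all distinct $x,y\in K$, the pair
$$\Big(f_0(x),\ \frac{f_0(y)-f_0(x)}{|y-x|}\Big)$$
has a density on $\mathbb R^{2d}$ bounded by $\kappa$.

**Example 4.5 (Smoothed SGD).** At step $t$, add $\langle\xi_t,w\rangle+\frac12\langle w,G_tw\rangle$ to the minibatch loss. Here $\xi_t$ is uniform in the $\varepsilon$-ball of $\mathbb R^d$, $G_t$ is uniform in the Frobenius $\varepsilon$-ball of symmetric matrices, and all draws are independent.

For a unit vector $e$, the map $G\mapsto Ge$ is onto. So $G_te$ has a bounded density, which by rotation invariance does not depend on $e$. This controls the second coordinate of the pair. Given $G_t$ and the minibatch, $\xi_t$ gives the first coordinate a bounded density. Thus Assumption 4.4 holds for every $\varepsilon>0$, and Assumption 3.1 persists for small $\varepsilon$ after slightly enlarging $K$.

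We can now state the main result.

**Theorem 4.6 (Dimension of the Random Attractor).** *Let Assumptions 3.1 and 4.4 hold, and put $s_*=\dim_{\mathrm E}\mathcal A$.*

1. *The function $P$ is finite and continuous, and*
$$\frac1t\ln Z_t(s)\to P(s)\ \text{ in }L^1,\qquad Z_t(s):=\frac1{|K|}\int_KV_s(D\phi_t(w))\,dw .$$
2. *If $P$ does not vanish identically on any interval $(s,s_*)$ with $s<s_*$, then almost surely*
$$\dim_{\mathrm H}\mathcal A(\omega)=\overline{\dim}_{\mathrm B}\mathcal A(\omega)=s_* .$$
*This condition always holds when $s_*$ is not an integer.*
3. *In all cases, both dimensions lie almost surely in $[s_\circ,s_*]$, where*
$$s_\circ=\inf\{s\in[0,s_*]:P=0\text{ on }(s,s_*)\}.$$

In particular, whenever $s_*<d$, both dimensions solve $P(s)=0$. The size of the noise enters only through the dynamics, since $\kappa$ does not appear in the formula.

*Proof sketch.* For the upper bound, a weighted count of the dyadic cubes meeting $\mathcal A(\omega)$ defines a measure $\nu$ that is independent of future minibatches. When $s>s_*$, the logarithm of this count has negative drift, so the count is finite.

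For the lower bound, we push the uniform measure forward and reweight it by $V_s$. Its mass grows at rate $P(s)$, so its $s$-energy grows at rate at least $2P(s)$. If the attractor had dimension below $s$, nearly all the energy would come from very close pairs. For such pairs, averaging over the noise cancels one of the two weights, and the energy grows at rate at most $P(s)$. This is impossible when $P(s)>0$. If instead $P$ rises to zero at an integer $k$, we show that the attractor has positive $k$-dimensional content. The proofs are in Appendix B. ∎

**Corollary 4.7 (Fractality Criterion).** *Under the same assumptions, let $k$ be the largest integer with $P(k)\ge0$. If $k<d$ and $P(k)>0$, then both dimensions almost surely equal the unique root of $P$ in $(k,k+1)$.*

*Proof.* By convexity, $P<0$ on $[k+1,d]$. On $[k,k+1]$ it is continuous, convex and changes sign. So it has exactly one root there, and this root is $s_*$. ∎

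**Generalization bounds.** Both generalization bounds of Tuci et al. (2026) use SD only through the inequality $\overline{\dim}_{\mathrm B}\mathcal A\le\dim_{\mathrm S}\mathcal A$. Under Assumption 3.1, $\dim_{\mathrm E}\mathcal A$ can therefore replace SD in them. Under Theorem 4.6(2), no further estimate of the box dimension can improve this term.

## 5 Examples

In both examples $d\ge2$, $\eta=1$ and $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. We smooth full-batch gradient descent as in Example 4.5, with $\varepsilon$ sufficiently small.

**Example 5.1 (Three Different Dimensions).** Let $\rho=1-\frac1{10d}$ and $\rho'=1-\frac1{20d}$. The strongly convex loss
$$\tfrac{1+\rho'}2x^2+\ln\cosh x+\tfrac{1-\rho}2|y|^2$$
has sharpness $2+\rho'>2/\eta$ at its minimum. The noiseless update is $(x,y)\mapsto(-\rho'x-\tanh x,\ \rho y)$.

*Sharpness dimension.* Every update exchanges the regions $x\ge1$ and $x\le-1$. The connected set $\mathcal A(\omega)$ meets both, so it has dimension at least $1$ and contains a point with $x=0$. The whole past of this point lies in the strip $|x|<1$, where $|\det Df_t|>1.2$. Hence $\dim_{\mathrm S}\mathcal A=d$. Taking the supremum of $t$-step volume expansion instead also gives $d$.

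*Kaplan–Yorke dimension.* The noiseless map has a 2-cycle at which its Jacobian has norm below $1$. The stationary law near this cycle has Kaplan–Yorke dimension $0$.

*Ensemble dimension.* Each Jacobian preserves the cone $|v_y|\le|v_x|$ and reverses the sign of $v_x$ on it. Applying this to $e_1\pm v$, for vertical unit vectors $v$, gives $\|D\phi_t\|\le C|\partial_x\phi_t^x|$. Since $\phi_t^x$ is monotone in $x$, we get $\int_K\|D\phi_t\|\le C'$ for all $t$.

Modulo any given nonzero cone vector, a Jacobian sends a vertical $v$ to a vertical vector of length at most $(\rho+2\varepsilon)|v|$. Hence $\sigma_2(D\phi_t)\le(\rho+2\varepsilon)^t$, and $P(s)<0$ for $s>1$. So $\dim_{\mathrm E}\mathcal A=1$, which is the true dimension.

**Example 5.2 (A Fractal Attractor).** The loss $\frac12x^2+10\cos x+\frac{19}{40}|y|^2$ has noiseless update $(x,y)\mapsto(10\sin x,\ y/20)$. If a curve crosses the strip $-\pi/2\le x\le3\pi/2$, its image crosses it at least twice. Integrating over horizontal segments gives $P(1)\ge\ln2$. For integers $j\ge2$,
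$$V_j(Df_t)\le(10+\varepsilon)\big(\tfrac1{20}+\varepsilon\big)^{j-1}<1 .$$
By Corollary 4.7, the Hausdorff and box dimensions agree and lie strictly between $1$ and $2$.

Without noise, the attractor lies on the $x$-axis, while the fixed point $0$ gives $\dim_{\mathrm E}\mathcal A\ge1+\ln10/\ln20$. So Assumption 4.4 cannot be dropped from Theorem 4.6.

## 6 Conclusion

For optimizers with non-degenerate noise, the dimension of the pullback attractor is determined by volume expansion averaged over initializations that share their minibatches. The sharpness dimension is an upper estimate of this quantity and can exceed it by $d-1$.

**Limitations & future work.** When $s_\circ<s_*$, we only locate the dimension in $[s_\circ,s_*]$. For unperturbed SGD on a finite dataset we prove the upper bound but not the exact formula. The result is asymptotic in the covering scale and does not address the mutual information term in generalization bounds. Finally, rare initializations can dominate $Z_t(s)$, so estimating it for large networks is a separate problem.

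## References

- Algoet, P. and Cover, T. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* 16.
- Camuto, A. et al. (2021). Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*.
- Chepyzhov, V. and Ilyin, A. (2004). On the fractal dimension of invariant sets: applications to Navier–Stokes equations. *Discrete Contin. Dyn. Syst.* 10.
- Cohen, J. et al. (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Crauel, H. and Flandoli, F. (1998). Hausdorff dimension of invariant sets for random dynamical systems. *J. Dynam. Differential Equations* 10.
- Debussche, A. (1998). Hausdorff dimension of a random invariant set. *J. Math. Pures Appl.* 77.
- Douady, A. and Oesterlé, J. (1980). Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290.
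- Dupuis, B. et al. (2024). Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *JMLR* 25.
- Falconer, K. (1988). The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* 103.
- Hofmann, T. (2026). The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993.
- Hunt, B. (1996). Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors. *Nonlinearity* 9.
- Jordan, T., Pollicott, M. and Simon, K. (2007). Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.* 270.
- Kelly, J. (1956). A new interpretation of information rate. *Bell Syst. Tech. J.* 35.
- Kifer, Y. (1996). Fractal dimensions and random transformations. *Trans. Amer. Math. Soc.* 348.
- Kozlovski, O. (1998). An integral formula for topological entropy of $C^\infty$ maps. *Ergodic Theory Dynam. Systems* 18.
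- Langa, J. and Robinson, J. (2006). Fractal dimension of a random invariant set. *J. Math. Pures Appl.* 85.
- Ledrappier, F. and Young, L.-S. (1988). Dimension formula for random transformations. *Comm. Math. Phys.* 117.
- Liang, S. and Montúfar, G. (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
- Ott, E., Sauer, T. and Yorke, J. (1989). Lyapunov partition functions for the dimensions of chaotic sets. *Phys. Rev. A* 39.
- Pliss, V. (1972). On a conjecture of Smale. *Differ. Uravn.* 8.
- Romeiras, F., Grebogi, C. and Ott, E. (1990). Multifractal properties of snapshot attractors of random maps. *Phys. Rev. A* 41.
- Şimşekli, U. et al. (2020). Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*.
- Tuci, M. et al. (2025). Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.
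- Tuci, M., Korkmaz, C., Şimşekli, U. and Birdal, T. (2026). Generalization at the edge of stability. arXiv:2604.19740.

# Appendix

Appendix A collects standard facts, and Appendix B contains the proofs. Assumption 3.1 holds throughout.

## A Theoretical Background

**(F1) Singular value function.** We have $V_s(XY)\le V_s(X)V_s(Y)$ and $V_s\sigma_d^\vartheta\le V_{s+\vartheta}\le V_s\sigma_1^\vartheta$. For $s,s'$ in the same interval $[k,k+1]$ and $0<\vartheta<1$,
$$V_{(1-\vartheta)s+\vartheta s'}=V_s^{1-\vartheta}V_{s'}^{\vartheta}.$$

**(F2) Falconer's integral** (Falconer, 1988, Lemma 2.2). For non-integer $s\in(0,d)$ there is $C=C(d,s,M)$ such that
$$\int_{|v|\le M}|Xv|^{-s}\,dv\le C/V_s(X).$$
The inequality extends from invertible to singular $X$ by Fatou's lemma.

**(F3) Content and energy.** Let $\mathcal H^s_\infty(E)$ be the infimum of $\sum_i(\operatorname{diam}U_i)^s$ over countable open covers of $E$. It vanishes if $\dim_{\mathrm H}E<s$. By compactness, $\mathcal H^s_\infty(K_t)\downarrow\mathcal H^s_\infty(\mathcal A)$. For a finite measure $\mu$ on a compact set $E$, with mass $|\mu|$,
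$$|\mu|^2\le\mathcal H^s_\infty(E)\,\mathcal E(\mu),\qquad\mathcal E(\mu):=\iint|x-y|^{-s}\,d\mu\,d\mu .$$
To see this, make a cover disjoint and apply Cauchy–Schwarz to $\mathcal E(\mu)\ge\sum_i\mu(U_i)^2(\operatorname{diam}U_i)^{-s}$.

**(F4) Stationarity.** The sets $\phi_t(K^+)$ and $K_t$ have the same law. Lipschitz maps do not increase either dimension, so $\dim\mathcal A(\theta\omega)\le\dim\mathcal A(\omega)$. Since $\theta$ is ergodic, both dimensions are almost surely constant. It therefore suffices to prove a dimension bound with positive probability.

## B Omitted Proofs

### B.1 Preliminaries

For a continuous function $g\ge0$ on matrices, put
$$a_t(g)=\sup_\nu\mathbb E\ln\int g(D\phi_t)\,d\nu .$$
Given a block length $m$, let $J_j(w)=D\phi(m,\theta^{jm}\omega,\phi_{jm}(w))$ be the Jacobian of block $j$.

**Lemma B.1.**

(a) *For all $\nu$ and $T$, $\ \mathbb E\ln\int\prod_{j<T}g(J_j)\,d\nu\le T\,a_m(g)$.*

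(b) *$P(s)=\inf_ta_t(V_s)/t$, and $P$ is convex on each $[k,k+1]$.*

(c) *If $p>P(s)$, then $\sup_\nu\mathbb P\big(\int V_s(D\phi_t)\,d\nu>e^{pt}\big)\to0$.*

(d) *For finitely many $s_i\in[0,d]$ and $c_i\in\mathbb R$,*
$$\limsup_{t\to\infty}\frac1t\,a_t\Big(\sum_ie^{c_it}V_{s_i}\Big)\le\max_i\,(c_i+P(s_i)).$$

*Proof.* (a) Let $\nu_j$ be the normalized image of $\prod_{i<j}g(J_i)\,\nu$ under $\phi_{jm}$, chosen arbitrarily if the mass is zero. The logarithm in (a) equals
$$\sum_{j<T}\ln\int g\big(D\phi(m,\theta^{jm}\omega,\cdot)\big)\,d\nu_j .\tag{1}$$
Block $j$ is independent of the earlier blocks, which determine $\nu_j$. So each term has conditional mean at most $a_m(g)$.

(b) The same conditioning and (F1) show that $a_t(V_s)$ is subadditive, so Fekete's lemma applies. Convexity follows from (F1) and Hölder's inequality.

(c) Choose $m$ with $a_m(V_s)<mp$. For $\delta>0$, the map $\nu\mapsto\mathbb E\ln\int(V_s(D\phi_m)+\delta)\,d\nu$ is weakly continuous. The compact sets on which it is at least $mp$ decrease, as $\delta\downarrow0$, to the empty set. Hence $a_m(V_s+\delta)<mp$ for some $\delta$.

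For $g=V_s+\delta$, the terms of (1) are uniformly bounded. The Azuma–Hoeffding inequality gives the claim, since an incomplete last block contributes a factor of at most $M^{md}$.

(d) Let $p$ exceed the maximum. By (c), with probability $1-o(1)$ uniformly in $\nu$, each summand has integral at most $e^{pt}$. Each integral is always at most $e^{Ct}$. Take logarithms and expectations. ∎

**Proof of Theorem 4.6(1).** For $x\in K$, the density of $f_0(x)$ is bounded uniformly in $x$. Separate the first step using (F1), and apply Jensen's inequality to the average over $f_0$. This gives
$$(t+1)P(s)\le a_{t+1}(V_s)\le\mathbb E\ln Z_t(s)+C\le a_t(V_s)+C.\tag{2}$$
Hence $\frac1t\mathbb E\ln Z_t(s)\to P(s)$.

For $x\in\operatorname{int}K$ and a unit vector $e$, Assumption 4.4 and Fatou's lemma give $\mathbb P(|Df_0(x)e|<r)\le Cr^d$. A union bound over a $\tau$-net of the sphere, of size $O(\tau^{1-d})$, yields
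$$\mathbb P\big(\sigma_d(Df_0(x))<\tau\big)\le C\tau .$$
Thus $\mathbb E\,\sigma_d(Df_0(x))^{-1/2}\le C$. Orbits almost surely avoid $\partial K$, so conditioning step by step gives $\mathbb E\,\sigma_d(D\phi_t(x))^{-1/2}\le C^t$.

For $0\le s<s+\vartheta\le d$, (F1) gives
$$V_s\le V_{s+\vartheta}^{1/(1+2\vartheta)}\big(V_s\sigma_d^{-1/2}\big)^{2\vartheta/(1+2\vartheta)}.$$
Hölder's inequality then yields $(1+2\vartheta)P(s)\le P(s+\vartheta)+C\vartheta$. Taking $s=0$ shows that $P$ is bounded below. Together with $P(s+\vartheta)\le P(s)+\vartheta\ln M$, the inequality shows that $P$ is Lipschitz.

Finally, $\frac1t\ln Z_t(s)$ is bounded above. By Lemma B.1(c), the positive part of $\frac1t\ln Z_t(s)-P(s)$ tends to zero in $L^1$. Its mean also tends to zero, which gives $L^1$ convergence. ∎

### B.2 Proof of Theorem 4.3

**Step 1: Comparison with SD.** By (F1) and stationarity,
$$a_t(V_s)\le\sum_{j<t}\mathbb E\max_{w\in K_j}\ln V_s(Df_0(w)).$$
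By compactness and monotone convergence, the terms decrease to $\mathbb E\max_{\mathcal A}\ln V_s(Df_0)\le\Lambda(s)$. So $P\le\Lambda$, which gives the second inequality of the theorem.

For the first inequality we may assume $\dim_{\mathrm E}\mathcal A<d$. Fix a non-integer $s\in(\dim_{\mathrm E}\mathcal A,d)$ and put
$$k=\lfloor s\rfloor,\qquad g=V_s+\sum_{j=k+1}^dV_j+e^{-m},\qquad L=\Big\lceil\frac{m(1+d\ln M)}{(s-k)\ln2}\Big\rceil .$$
By Lemma B.1(d), there is $c>0$ with $a_m(g)\le-cm$ for all large $m$.

**Step 2: Choice of Scale.** Let $n_\ell(X)=\prod_i\max(1,2^\ell\sigma_i(X))$. If $\|X\|\le M^m$, there is $\ell=\ell(X)\in\{0,\dots,L\}$ with
$$2^{-\ell s}n_\ell(X)\le2^dg(X).\tag{3}$$
There are three cases.

- If $\sigma_{k+1}\ge1$, take $\ell=0$. Then $n_0=V_j$ for some $j>k$.
- If $2^{-L}\le\sigma_{k+1}<1$, take $\ell$ with $\frac12<2^\ell\sigma_{k+1}\le1$. The left side of (3) is then at most $2^kV_k2^{-\ell(s-k)}\le2^dV_s$.
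- If $\sigma_{k+1}<2^{-L}$, take $\ell=L$. The left side is at most $M^{md}2^{-L(s-k)}\le e^{-m}$.

**Step 3: Covering Recursion.** A cube of level $j$ is a closed dyadic cube of side $2^{-j}$. Fix a point $x_Q\in Q\cap K$ in every cube $Q$ that meets $K$. The first two derivatives of $\phi_m$ have deterministic bounds, and $g\ge e^{-m}$. So there is a deterministic $i_0=i_0(m)$ such that, for every cube $Q$ of level $j\ge i_0$ and every $y\in Q\cap K$:

- $g(D\phi_m(y))\le2g(D\phi_m(x_Q))$;
- $\phi_m(Q\cap K)$ lies within $2^{-j-L}$ of the ellipsoid $\phi_m(y)+D\phi_m(y)B(0,\sqrt d\,2^{-j})$.

Comparing volumes, $\phi_m(Q\cap K)$ meets at most $C_d\,n_\ell(D\phi_m(y))$ cubes of level $j+\ell$, for each $0\le\ell\le L$.

Let $\mathcal Q_j(\omega)$ be the set of level-$j$ cubes meeting $\mathcal A(\omega)$, and fix $i\ge i_0+L$. Cover each $y\in\mathcal A(\omega)$ by a cube of level $i-\ell(D\phi_m(y))$. Invariance and (3) give
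$$2^{-is}|\mathcal Q_i(\theta^m\omega)|\le C_d'\sum_{\ell=0}^L\ \sum_{Q\in\mathcal Q_{i-\ell}(\omega)}2^{-(i-\ell)s}g(D\phi_m(x_Q)),\tag{4}$$
where $C_d'\ge1$ depends only on $d$.

**Step 4: Stationarity.** Put $W_I(\omega)=\sum_{i=i_0}^I2^{-is}|\mathcal Q_i(\omega)|$. Let $\nu$ place mass $2^{-is}/W_I$ at $x_Q$, for each $Q\in\mathcal Q_i(\omega)$ with $i_0\le i\le I$. Summing (4) gives
$$W_I(\theta^m\omega)\le\Gamma\,W_I(\omega)+C_0,\qquad\Gamma=C_d'(L+1)\int g(D\phi_m)\,d\nu\ \ge e^{-m}.$$
Here $C_0$ bounds the contribution of the levels below $i_0+L$ and does not depend on $I$.

The measure $\nu$ is independent of $\phi_m$. Hence, for a fixed large $m$,
$$\mathbb E\ln\Gamma\le\ln\big(C_d'(L+1)\big)-cm\le-1 .$$
The variable $\ln W_I$ is bounded and $\theta$ preserves its law, so
$$0=\mathbb E\ln\frac{W_I(\theta^m\omega)}{W_I(\omega)}\le-1+\mathbb E\ln\Big(1+\frac{C_0e^m}{W_I}\Big).$$
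Let $I\to\infty$. Since $W_I\ge2^{-i_0s}$, dominated convergence shows that $W_\infty<\infty$ with positive probability. On that event $\overline{\dim}_{\mathrm B}\mathcal A\le s$. Apply (F4) and let $s\downarrow\dim_{\mathrm E}\mathcal A$. ∎

### B.3 Lower Bound from Volume Growth

**Proposition B.2.** *Let Assumption 4.4 hold. If $s\in(0,d)$ is not an integer and $P(s)>0$, then $\dim_{\mathrm H}\mathcal A\ge s$ almost surely.*

*Proof.* Suppose not. By (F3) and (F4),
$$\mathcal H^s_\infty(\phi_t(K))\to0\quad\text{in probability}.\tag{5}$$
In this proof, $C$ denotes constants independent of $m$.

**Step 1: Weighted Measures.** Split time into blocks of $m+1$ steps. Write block $j$ as $\Psi_j\circ h_j$, where $h_j$ is its first step and $\Psi_j$ has the law of $\phi_m$. Let $\mu_0$ be uniform on $K$, and set
$$\mu_{j+1}=(\Psi_j\circ h_j)_*\big[V_s\big(D\Psi_j(h_j(\cdot))\big)\,\mu_j\big].$$
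Then $\mu_j$ is carried by $\phi_{j(m+1)}(K)$. By (F1), $|\mu_T|\ge M^{-dT}Z_{(m+1)T}(s)$. Write $\mathcal E_j=\mathcal E(\mu_j)$. Since $\mathcal E_T\ge(\operatorname{diam}K)^{-s}|\mu_T|^2$, inequality (2) gives
$$\mathbb E\ln\mathcal E_T\ge2T\big((m+1)P(s)-d\ln M\big)-C.\tag{6}$$

**Step 2: Close Pairs.** Let $\Psi$ have the law of $\phi_m$. For $r>0$, define
$$H_\Psi(r)=\iint V_s(D\Psi(u))\,V_s(D\Psi(u+rv))\,\Big|\frac{\Psi(u+rv)-\Psi(u)}r\Big|^{-s}du\,dv,$$
where the integral is over $u\in K$ and $|v|\le M$ with $u+rv\in K$.

Fix $s'\in(s,d)$. Assumption 4.4 gives $\mathbb E|f_0(x)-f_0(y)|^{-s'}\le C|x-y|^{-s'}$. Iterating,
$$\mathbb E\Big|\frac{\Psi(u+rv)-\Psi(u)}r\Big|^{-s'}\le C^m|v|^{-s'}.$$
So, for fixed $m$, the integrand is bounded in $L^{s'/s}(\mathbb P\otimes du\otimes dv)$ uniformly in $r$. As $r\to0$ it converges almost everywhere to $V_s(D\Psi(u))^2|D\Psi(u)v|^{-s}$, read as zero where $V_s(D\Psi(u))=0$. Let $H_\Psi(0)$ be the integral of this limit. Then
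$$\Delta(r):=\mathbb E|H_\Psi(r)-H_\Psi(0)|$$
is bounded, and by Vitali's theorem it tends to zero as $r\to0$. By (F2), integration in $v$ cancels one factor of $V_s$:
$$H_\Psi(0)\le C\int_KV_s(D\Psi(u))\,du.\tag{7}$$

**Step 3: Energy Recursion.** Condition on the blocks before $j$ and on $\Psi_j$. For $x\ne y$, apply Assumption 4.4 to $u=h_j(x)$ and $v=(h_j(y)-h_j(x))/|y-x|$. The conditional mean of $\mathcal E_{j+1}$ is at most
$$\kappa\iint H_{\Psi_j}(|x-y|)\,|x-y|^{-s}\,d\mu_j\,d\mu_j .$$
Since $\mathcal E_0<\infty$, induction shows that $\mathbb E\,\mathcal E_j<\infty$ and that the diagonal carries no mass. Together with (6), this makes $\ln\mathcal E_j$ integrable.

Define a probability measure $\Pi_j$ and an error $Y_j$ by
$$\Pi_j=\frac{|x-y|^{-s}\,\mu_j\otimes\mu_j}{\mathcal E_j},\qquad Y_j=\int\big|H_{\Psi_j}(|x-y|)-H_{\Psi_j}(0)\big|\,d\Pi_j .$$
Jensen's inequality and (7) give
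$$\mathbb E\ln\frac{\mathcal E_{j+1}}{\mathcal E_j}\le\mathbb E\ln\big(\kappa(H_{\Psi_j}(0)+Y_j)\big)\le C+\mathbb E\ln(1+Z_m(s))+\mathbb EY_j.\tag{8}$$

**Step 4: The Error Vanishes.** For every $r>0$, (F3) and (5) give
$$\Pi_j(|x-y|\ge r)\le r^{-s}\frac{|\mu_j|^2}{\mathcal E_j}\le r^{-s}\mathcal H^s_\infty\big(\phi_{j(m+1)}(K)\big)\to0$$
in probability. Since $\Psi_j$ is independent of $\Pi_j$,
$$\mathbb EY_j=\mathbb E\int\Delta(|x-y|)\,d\Pi_j\to0 .$$

Sum (8) over $j<T$, divide by $T$, and compare with (6) as $T\to\infty$:
$$2(m+1)P(s)\le C+\mathbb E\ln(1+Z_m(s)).$$
By Lemma B.1(d), the right side is at most $mP(s)+o(m)$. This contradicts $P(s)>0$. ∎

### B.4 Lower Bound at an Integer

Put $V_s=0$ and $P(s)=-\infty$ for $s>d$.

**Proposition B.3.** *Let $k\in\{1,\dots,d\}$ and $\vartheta\in(0,1)$ satisfy $P(k-\vartheta)<0$, $P(k)=0$ and $P(k+\vartheta)\le0$. Then $\dim_{\mathrm H}\mathcal A\ge k$ almost surely.*

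*Proof.* Choose $c>0$ with $P(k-\vartheta)\le-c\vartheta$, and put
$$\alpha=cm,\qquad g=V_k+e^{\alpha\vartheta}V_{k-\vartheta}+V_{k+\vartheta}.$$
By Lemma B.1(d), we can fix $m$ with $a_m(g)\le\alpha\vartheta/100$. Constants may now depend on $m$, but not on $T$, $t$ or $\omega$.

**Step 1: An Orbit with Small Defect.** Suppose $V_k(D\phi_{mT}(w))>0$. Choose a $k$-plane $E_0$ on which this volume expansion is attained, and let $E_{j+1}=J_jE_j$. Let $v_j>0$ be the volume expansion of $J_j$ on $E_j$, so that $\prod_{j<T}v_j=V_k(D\phi_{mT}(w))$. Define the defect $\beta_j\ge0$ by
$$e^{\beta_j}=\max\Big\{1,\ \frac{e^\alpha V_{k-1}(J_j)}{v_j},\ \frac{V_{k+1}(J_j)}{v_j}\Big\}.$$
In the splittings $E_j\oplus E_j^\perp$, the map $J_j$ is block upper triangular. Its diagonal blocks $U_j:E_j\to E_{j+1}$ and $N_j:E_j^\perp\to E_{j+1}^\perp$ satisfy
$$\|U_j^{-1}\|\le\frac{V_{k-1}(J_j)}{v_j}\le e^{\beta_j-\alpha},\qquad\|N_j\|\le\frac{V_{k+1}(J_j)}{v_j}\le e^{\beta_j}.\tag{9}$$
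Since $v_j\le V_k(J_j)$, (F1) also gives $v_je^{\vartheta\beta_j}\le g(J_j)$.

By Lemma B.1(b), there is $\nu$ with $\mathbb E\ln\int V_k(D\phi_{mT})\,d\nu\ge-1$. Put
$$b=\frac1\vartheta\ln\frac{\int\prod_{j<T}g(J_j)\,d\nu}{\int V_k(D\phi_{mT})\,d\nu}.$$
At some $w$ with $V_k(D\phi_{mT}(w))>0$, the ratio of the integrands is at most the ratio of the integrals. The orbit of this $w$ has $\sum_{j<T}\beta_j\le b$. By Lemma B.1(a), for large $T$,
$$\mathbb Eb\le\alpha T/100+1/\vartheta\le\alpha T/50 .$$

**Step 2: Good Times.** For this orbit, call $t\in\{1,\dots,T\}$ *good* if
$$\beta_{t-n}+\dots+\beta_{t-1}\le\alpha n/10\qquad\text{for all }1\le n\le t.\tag{10}$$
Working backward from the last bad time, cover the bad times by disjoint intervals on which the average defect exceeds $\alpha/10$. Their total length is at most $10b/\alpha$. So at least $T-10b/\alpha$ times are good.

**Step 3: A Ball in the Projection.** Let $t$ be good, $w_j=\phi_{jm}(w)$, and
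$$R_j(z)=\phi(m,\theta^{jm}\omega,w_j+z)-w_{j+1}-J_jz .$$
For small $\delta>0$ and $|z|\le\delta$, we have $w_j+z\in K^+$ and $|R_j(z)|\le C|z|^2$. Let $\mathcal X$ be the compact convex set of sequences $(z_0,\dots,z_t)$ with $|z_{t-n}|\le\delta e^{-\alpha n/2}$.

Fix $u\in E_t$ with $|u|\le\delta/2$. Given $z\in\mathcal X$, define $z'_j=p_j+q_j\in E_j\oplus E_j^\perp$ by
$$z'_{j+1}=J_jz'_j+R_j(z_j),\qquad q_0=0,\qquad p_t=u .$$
Solving forward for $q$, and using (9) and (10),
$$|q_{t-n}|\le C\delta^2\sum_{i>n}e^{\alpha i/10}e^{-\alpha i}\le C\delta^2e^{-0.9\alpha n}.$$
Solving backward for $p$,
$$
\begin{aligned}
|p_{t-n}|&\le e^{-0.9\alpha n}|u|+C\delta^2\sum_{i=1}^ne^{\alpha n/10-\alpha(n-i)}e^{-0.9\alpha i}\\
&\le e^{-0.9\alpha n}|u|+C\delta^2e^{-0.8\alpha n}.
\end{aligned}
$$
For a sufficiently small deterministic $\delta$, the continuous map $z\mapsto z'$ therefore sends $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point. For this fixed point, $(w_j+z_j)$ is a true orbit starting in $K^+$, and $z_t$ projects to $u$.

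Hence the orthogonal projection of $\phi_{mt}(K^+)$ onto $E_t$ contains a ball of radius $\delta/2$. It follows that $\mathcal H^k_\infty(\phi_{mt}(K^+))\ge c_1$ for a deterministic $c_1>0$.

**Step 4: Passage to the Attractor.** By Steps 1–3 and (F4), for large $T$,
$$\sum_{t=1}^T\mathbb P\big(\mathcal H^k_\infty(K_{mt})\ge c_1\big)\ge T-\frac{10\,\mathbb Eb}\alpha\ge\frac{4T}5 .$$
These events decrease in $t$, so their intersection has probability at least $4/5$. On it, $\mathcal H^k_\infty(\mathcal A)\ge c_1$ by (F3). Now apply (F4). ∎

### B.5 Proof of Theorem 4.6(2) and (3)

Theorem 4.3 gives the upper bound $s_*$. We show that $\dim_{\mathrm H}\mathcal A\ge s_\circ$, and may assume $s_\circ>0$. By continuity, $P(s_\circ)\ge0$.

Suppose first that $P$ is positive at points arbitrarily close to $s_\circ$ from the left. Then Proposition B.2 gives the claim.

Otherwise $P\le0$ on a left neighborhood of $s_\circ$. Then $P(s_\circ)=0$, and $P\le0$ on $[s_\circ,d]$. By the definition of $s_\circ$, there are arbitrarily small $\vartheta>0$ with $P(s_\circ-\vartheta)<0$. If $s_\circ$ were not an integer, convexity would give
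$$2P(s_\circ)\le P(s_\circ-\vartheta)+P(s_\circ+\vartheta)<0,$$
a contradiction. So $s_\circ$ is an integer, and Proposition B.3 gives the claim. This proves (3), and the equality in (2) is the case $s_\circ=s_*$.

Finally, suppose $s_*$ is not an integer. Then $P(s_*)=0$ and $P(s_*+\vartheta)<0$ for small $\vartheta>0$. Convexity gives $P(s_*-\vartheta)>0$, so the condition in (2) holds. ∎
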